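\documentclass[12pt]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Mac}{\mathcal{M}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ee}{\varepsilon}
\newcommand{\dint}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Minimax Rates up to the Boundary for Random Tessellation Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
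\subjclass[2020]{Primary 62G08; Secondary 60D05, 52A27}

\begin{abstract}
For regression functions of H\"older smoothness $s\in(3/2,2]$, Mondrian and STIT forests are known to attain the minimax rate only when a neighborhood of the boundary is left out of the risk. We construct purely random forests, with hyperplane splits and constant leaves, that attain the rate $n^{-2s/(2s+d)}$ for the full quadratic risk. This holds for all $s\le2$ on every convex body in $\RR^d$ carrying a positive Lipschitz density. It also holds for such densities on non-convex $C^2$ domains, and for finite mixtures, whose densities jump across curved surfaces. The construction takes these surfaces as input, but an unknown convex support can be replaced by the convex hull of a separate sample. On a polytope, a single non-stationary STIT process suffices.
We also prove three lower bounds, for uniform inputs and partitions independent of the averaged data. Stationary tessellations cannot beat $n^{-3/(d+3)}$ on any convex body. Trees with a bounded number of split directions, axis-aligned trees included, miss the minimax rate for $s=2$ on a ball when $d\ge5$. No single hyperplane intensity attains it on a spherical shell when $d\ge3$.
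\end{abstract}

\maketitle

\section{Introduction}

A random forest \cite{Breiman} averages many randomized decision trees, each of which reports the mean response in the leaf containing the query point. In a \emph{purely random} forest, the partitions are drawn independently of the data. These models isolate the effect of averaging, and their main lesson is that averaging reduces bias: one tree can exploit one derivative of the regression function, while a forest can exploit two \cite{ArlotGenuer}. Mourtada, Ga\"iffas and Scornet \cite{MGS} turned this into minimax rates for Mondrian forests \cite{LRT}. O'Reilly and Tran \cite{OT} showed that the mechanism is stationarity, and extended the rates to STIT and Poisson hyperplane tessellations with arbitrary split directions.

Both results come with a restriction. For smoothness $s\in(3/2,2]$, the minimax rate $n^{-2s/(2s+d)}$ is obtained only for queries at a fixed distance from the boundary of the support. For the full risk, the bounds stop at $n^{-3/(d+3)}$. The reason is that a cell of diameter $1/\lambda$ near the boundary can only extend inward. The resulting bias has order $1/\lambda$ on a layer of mass $1/\lambda$, and averaging does not cancel it. The region left out is large in high dimension, since the points of the unit cube within distance $\ee$ of its boundary have volume $1-(1-2\ee)^d$.

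This effect was computed for one-dimensional models in \cite{ArlotGenuer}, and a similar lower bound for one response-driven model appears in \cite[Proposition 10]{Refit}. The debiased Mondrian forests of Cattaneo, Klusowski and Underwood \cite{CKU} use signed weights and are minimax optimal at interior points. Zhang, Ji and Bradic \cite{ZJB} obtain minimax rates for the full risk on the cube by fitting polynomials in the leaves. To our knowledge it has remained open, even on the cube, whether a purely random forest with ordinary constant leaves can be minimax optimal for twice differentiable functions.

We show that it can, on every convex body. Our first main result (Theorem \ref{t:main}) gives a data-independent random partition, generated by hyperplane splits, whose forest attains the minimax rate for all $s\le2$ with no conditioning. No smoothness of the convex body is needed. The theorem also allows the density to jump across finitely many known convex or $C^2$ surfaces, so it covers non-convex supports and mixtures. If the support is convex but unknown, a convex hull can take its place, with constants free of the shape of the support and of the ambient dimension (Corollary \ref{c:hull}).

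O'Reilly and Tran \cite[Section 6]{OT} proposed studying non-stationary hyperplane intensities. Our second result (Theorem \ref{t:polytope}) shows that one such intensity is enough on a polytope. On the cube, the recipe is to apply $x\mapsto x^{1/3}-(1-x)^{1/3}$ to each coordinate and then run the usual Mondrian forest.

For general domains our partition is non-stationary, uses an unbounded number of split directions, and lets the hyperplane intensity depend on the cell being split. Our third result (Theorem \ref{t:lower}) shows that giving up any one of these costs a power of $n$ on some domain. It concerns uniform inputs and partitions independent of the averaged data.
\begin{itemize}
\item Every forest of stationary tessellations has worst-case risk at least of order $n^{-3/(d+3)}$ on every convex body. Thus the unconditional rates of \cite{MGS,OT} are sharp.
\item If each tree has a bounded number of split directions, the worst-case risk on a ball is at least of order $n^{-3/(d+2)}$. This exceeds $n^{-4/(d+4)}$ when $d\ge5$.
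\item On a spherical shell with $d\ge3$, every hyperplane intensity gives worst-case risk at least $n^{-12/(3d+13)-o(1)}$, whereas the minimax rate is $n^{-12/(3d+12)}$.
\end{itemize}
The second bound and Theorem \ref{t:main} give oblique splits a polynomial advantage over axis-aligned ones. O'Reilly \cite{OReilly} found an advantage of oblique splits for multi-index models. Here the regression function needs no low-dimensional structure.

The construction rests on the observation that a wall between two stationary tessellations causes little bias if its position is random. We first build a random \emph{frame} whose cells flatten as they approach the boundary. Inside each frame cell we then run a stationary STIT process of matching shape. The difficulty is to follow an arbitrary convex surface while keeping $O(\lambda^d)$ leaves. We obtain this bound from the Monge--Amp\`ere mass of a smoothed convex function.

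Several ingredients come from elsewhere. Shrinking neighborhoods near the endpoints of an interval is classical in kernel smoothing \cite{MarronRuppert,Chen}. Our frame cells are modeled on Macbeath regions \cite{Macbeath,BaranyLarman}, and Lemma \ref{l:thin} is a counterpart for convex functions of the packing bound of Arya, Arya, da Fonseca and Mount \cite{AAFM}. Its proof uses the log-Laplace transform, as in \cite{Klartag,BubeckEldan}. Random partitions that refine toward a closed set were used by Lee and Naor \cite{LeeNaor}. The lower bound on the shell uses C\'ordoba's $L^2$ argument \cite{Cordoba}.

\subsection*{Organization}
Section \ref{s:prelim} gives background and defines the tessellation. Section \ref{s:cells} estimates the number, diameter and centroid of its cells. The main results are stated in Section \ref{s:main} and proved in Section \ref{s:proofs}. Section \ref{s:discussion} lists open questions.

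\section{Preliminaries}\label{s:prelim}

Throughout, $d\ge2$, $B$ is the closed Euclidean unit ball, $B(x,r)=x+rB$, and the window $W\subset\RR^d$ is a convex body. For a tessellation, $Z_x$ is the cell containing $x$. We write $m(K)$ for the centroid of $K$, and $m_\mu(K)$ for the mean of a measure $\mu$ conditioned on $K$. The set of hyperplanes meeting $K$ is $[K]$. The positive constants $c,C$ may change from line to line.

\subsection{Stationary tessellations}

Fix a stationary STIT tessellation \cite{NagelWeiss} or Poisson hyperplane tessellation $\mathcal T$ of $\RR^d$ with bounded cells. The Mondrian tessellation of unit lifetime will do. We use only the following properties.

\begin{fact}[{\cite[Sections 3 and 5.3]{OT}}]\label{f:stat}
The zero cell $Z_0$ of $\mathcal T$ satisfies $\EE[\diam(Z_0)^2]<\infty$ and $\EE[m(Z_0)]=0$. The expected number of cells meeting a ball of radius $r$ is at most $C(1+r)^d$.
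\end{fact}

The centroid identity holds because stationarity makes $y\mapsto\EE[1_{\{y\in Z_0\}}/\vol(Z_0)]$ an even function.

\subsection{Non-stationary STIT and Poisson hyperplane tessellations}\label{s:nonstat}

Let $\Lambda$ be a finite measure on $[W]$. In the STIT process driven by $\Lambda$ (see \cite{SchreiberThaele}), a cell $K$ waits an exponential time of rate $\Lambda([K])$. It is then split by a hyperplane drawn from $\Lambda$ conditioned on $[K]$. The process starts from $W$ and stops at time $\lambda$.

Following only the cell that contains $x$ shows that $Z_x$ has the same law as in the Poisson hyperplane tessellation of intensity $\lambda\Lambda$. The two models therefore have the same expected number of cells, namely $\int_W\EE[1/\vol(Z_x)]\dint x$. Let $d_\Lambda(x,y)$ be the $\Lambda$-measure of the hyperplanes meeting the segment from $x$ to $y$. In both models, for $x,y$ outside a Lebesgue null set,
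\begin{equation}\label{e:pair}
\PP(y\in Z_x)=e^{-\lambda d_\Lambda(x,y)}.
\end{equation}

\subsection{Interfaces and regular densities}

We describe the set where the density may jump as the crease of a convex function.

\begin{definition}\label{d:regular}
Let $U:\RR^d\to\RR$ be convex and $\ell$-Lipschitz, with subdifferential $\partial U$. Its \emph{interface} is the closed set
\[
\Sigma=\{x:\diam\partial U(x)\ge1\}.
\]
For $\kappa\ge1$, a density $p$ on $\RR^d$ is \emph{$\kappa$-regular at $x$} if
\[
e^{-\kappa\theta}p(x)\le p(x+\theta z)\le e^{\kappa\theta}p(x),\qquad 0\le\theta\le\tfrac12,
\]
whenever the segment from $x-z$ to $x+z$ misses $\Sigma$. It is \emph{$\kappa$-regular off $\Sigma$} if this holds at every $x$.
\end{definition}

\begin{example}[Convex supports]\label{ex:convex}
For a convex body $K$, the function $U=\dist(\cdot,K)$ has $\ell=1$ and $\Sigma=\partial K$. A density that is positive and Lipschitz on $K$ and zero elsewhere is regular off $\Sigma$. This is the assumption of \cite{MGS,OT}. The density may also vanish at the boundary: if $p=g^k$ on $K$ with $g\ge0$ concave and $k>0$, we can take $\kappa=\max\{1,2k\}$.
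\end{example}

\begin{example}[Smooth domains and mixtures]\label{ex:mixture}
The boundary of a bounded $C^2$ domain is the zero set of a $C^2$ function $\psi$ that is constant outside a ball and has $|\nabla\psi|\ge1$ on its zero set. For large $a$, both functions $\pm\psi(x)+a\sqrt{1+|x|^2}$ are convex and Lipschitz. Their maximum has interface $\{\psi=0\}$. A positive Lipschitz density on the closed domain is regular off this set.

Subdifferentials add, so the interface of $U_1+\dots+U_k$ contains those of the summands. The inequalities in Definition \ref{d:regular} are linear in $p$. Hence every finite mixture of the densities in these two examples is regular off an interface.
\end{example}

\subsection{The adapted tessellation}\label{s:construction}

Fix $U$ as in Definition \ref{d:regular}, and put $F(x)=U(x)+|x|^2/2$. For $x\in\RR^d$ and $0<t\le1$, define
\[
\Delta_x(z)=F(x+z)+F(x-z)-2F(x),\qquad \Mac(x,t)=\{z:\Delta_x(z)\le t\}.
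\]
The function $\Delta_x$ is convex and even, and
\begin{equation}\label{e:delta}
|z|^2\le\Delta_x(z)\le|z|^2+2\ell|z|.
\end{equation}
So $\Mac(x,t)$ is the unit ball of a norm $\|\cdot\|_{x,t}$. At the boundary of a smooth convex support, it has thickness of order $t$ and tangential width of order $\sqrt t$.

For $\lambda\ge1$, set
\[
J=\lceil2\log_2\lambda\rceil,\qquad t_j=2^{-j},\qquad \lambda_j=\lambda(j+1)^2\sqrt{t_j}\qquad(0\le j\le J).
\]
Note that $\lambda_j\ge1/\sqrt2$. The \emph{adapted tessellation} $\mathcal P(U,\lambda)$ is generated as follows, with all random choices independent.
\begin{enumerate}
\item The \emph{frame cells} of generation $0$ are the cubes of a uniformly shifted grid of mesh $1/(8\sqrt d\,(2\ell+1))$.
\item Let $Q$ be a frame cell of generation $j$ with centroid $q$. Let $A_Q$ be the positive definite matrix for which $A_QB$ is the John ellipsoid of $\Mac(q,t_j)$, so that
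\begin{equation}\label{e:john}
A_QB\subseteq\Mac(q,t_j)\subseteq\sqrt d\,A_QB.
\end{equation}
Call $Q$ \emph{clear} if $q+\frac14\Mac(q,t_j)$ misses $\Sigma$. Call it \emph{terminal} if it is clear or $j=J$.
\item If $Q$ is not terminal, cut it by the image under $A_Q$ of a uniformly shifted cubic grid of mesh $1/(64\sqrt d)$. The pieces are frame cells of generation $j+1$.
\item If $Q$ is terminal, cut it by a copy of $\lambda_j^{-1}A_Q\mathcal T$. The pieces are the cells of $\mathcal P(U,\lambda)$.
\end{enumerate}
Every step consists of hyperplane splits. Hence $\mathcal P(U,\lambda)\cap W$ is the partition of an oblique decision tree.

\section{Parameters of Adapted Tessellation Cells}\label{s:cells}

We show that $\mathcal P(U,\lambda)$ has $O(\lambda^d)$ cells in $W$, that they have diameter $O(1/\lambda)$, and that the expected centroid of $Z_x$ is within $O(1/\lambda^2)$ of $x$ in mean square. In this section, constants depend only on $d$, $\ell$, the law of $\mathcal T$ and an upper bound on $\diam W$.

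\subsection{The local norms}

\begin{lemma}\label{l:norms}
Let $x\in\RR^d$ and $0<t\le1$.
\begin{itemize}
\item[(a)] For all $z$, we have $|z|\le\sqrt t\,\|z\|_{x,t}$, $\|z\|_{x,1}\le(2\ell+1)|z|$ and $\|z\|_{x,t}\le\|z\|_{x,t/2}\le2\|z\|_{x,t}$.
\item[(b)] If $\|y-x\|_{x,t}\le1/4$, then $\frac12\|\cdot\|_{x,t}\le\|\cdot\|_{y,t}\le4\|\cdot\|_{x,t}$.
\item[(c)] If $x\in\Sigma$, then $\|e\|_{x,t}\ge1/t$ for some Euclidean unit vector $e$.
\item[(d)] A frame cell of generation $j$ with centroid $q$ has diameter at most $1/8$ in $\|\cdot\|_{q,t_j}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{e:delta} and from $\Delta_x(\theta z)\le\theta\Delta_x(z)$ for $0\le\theta\le1$. The latter also gives $\Delta_x(z)\le t\|z\|_{x,t}$ when $\|z\|_{x,t}\le1$.

For (b), write $y=x+w$. Subtracting an affine function does not change second differences, so we may assume $F\ge0=F(x)$. If $\|z\|_{x,t}\le1/4$, then $F(y\pm z)\le\Delta_x(w\pm z)\le t/2$. Hence $\Delta_y(z)\le t$, which is the upper bound. Next, $x\pm z/2$ is the midpoint of $y\pm z$ and $x-w$, so
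\[
\Delta_x(z/2)\le\tfrac12\Delta_y(z)+\Delta_x(w).
\]
This is at most $t$ when $\Delta_y(z)\le t$, which is the lower bound.

For (c), take $\xi,\xi'\in\partial U(x)$ with $|\xi-\xi'|\ge1$, and let $e$ be the direction of $\xi-\xi'$. Then $\Delta_x(re)\ge\langle\xi-\xi',re\rangle\ge r$ for all $r>0$.

Part (d) holds for $j=0$ by (a). Suppose it holds for a cell $Q$ of generation $j$. By \eqref{e:john}, a child of $Q$ has diameter at most $1/64$ in $\|\cdot\|_{q,t_j}$. Its centroid $q'$ lies in $Q$, so (a) and (b) give $\|\cdot\|_{q',t_{j+1}}\le8\|\cdot\|_{q,t_j}$.
\end{proof}

Let $W^+$ be a cube of side $\diam W+2$ containing $W+B$. The frame refines only where $\Mac(x,t)$ is thin, that is, on the sets
\[
T_t=\Big\{x\in W^+:\max_{|e|=1}\|e\|_{x,t}\ge\frac1{32t}\Big\}.
\]
The next lemma is the main geometric estimate.

\begin{lemma}\label{l:thin}
For $0<t\le1$,
\[
\vol(T_t)\le Ct\qquad\text{and}\qquad\int_{T_t}\frac{\mathrm{d}x}{\vol\Mac(x,t)}\le Ct^{-(d-1)/2}.
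\]
\end{lemma}

\begin{proof}
Let $F^*$ be the Legendre transform of $F$, and put
\[
G_x(\xi)=F^*(\xi)+F(x)-\langle\xi,x\rangle=\sup_z\{\langle\xi,z\rangle-F(x+z)+F(x)\}.
\]
This is a finite nonnegative convex function of $\xi$ that vanishes at any $\xi_0\in\partial F(x)$. Since $U$ is $\ell$-Lipschitz, $G_x(\xi)\ge\frac12(|\xi-x|-\ell)_+^2$. The function
\[
\Phi(x)=t\log\int_{\RR^d}\exp\Big(\frac{\langle\xi,x\rangle-F^*(\xi)}{t}\Big)\dint\xi
\]
is therefore smooth and strictly convex. Let $\nu_x$ be the probability measure with density proportional to $e^{-G_x/t}$. Then $\nabla\Phi(x)$ is the mean of $\nu_x$ and $t\nabla^2\Phi(x)$ is its covariance matrix. We claim that
\begin{equation}\label{e:hess}
|\nabla\Phi(x)-x|\le C\qquad\text{and}\qquad\langle\nabla^2\Phi(x)z,z\rangle\ge c\,t\,\|z\|_{x,t}^2.
\end{equation}

Consider the convex body $\Xi=\{G_x\le t\}\subseteq B(x,\ell+\sqrt2)$. Let $\gamma(\xi)$ be the least $a\ge0$ with $\xi\in\xi_0+a(\Xi-\xi_0)$. By convexity,
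\[
e^{-1}1_\Xi\le e^{-G_x/t}\le e^{1-\gamma}.
\]
Also $\int e^{-\gamma}=d!\vol(\Xi)$ and $\int\gamma e^{-\gamma}=d\cdot d!\vol(\Xi)$. Hence $\int\gamma\dint\nu_x\le C$, which gives the first part of \eqref{e:hess}. It follows as well that $\nu_x$ dominates $c$ times the uniform distribution on $\Xi$.

Now let $\|z\|_{x,t}=1$, so that $\Delta_x(z)=t$, and take $\xi_\pm\in\partial F(x\pm z)$. The supremum defining $G_x(\xi_\pm)$ is attained at $\pm z$. Adding the two identities gives
\[
\langle\xi_+-\xi_-,z\rangle=t+G_x(\xi_+)+G_x(\xi_-)=:t/\theta,\qquad 0<\theta\le1.
\]
Both points $\xi_0+\theta(\xi_\pm-\xi_0)$ lie in $\Xi$, so the range of $\langle\cdot,z\rangle$ on $\Xi$ has length at least $t$. Contract $\Xi$ by the factor $1/3$ toward a maximizer and toward a minimizer of this functional. The two copies each carry a fraction $3^{-d}$ of the volume, and their values are separated by at least $t/3$. So $\langle\cdot,z\rangle$ has variance at least $ct^2$ under the uniform distribution on $\Xi$, and hence under $\nu_x$. This proves \eqref{e:hess}.

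By the first part of \eqref{e:hess}, the divergence theorem and the injectivity of $\nabla\Phi$,
\[
\int_{W^+}\operatorname{tr}\nabla^2\Phi\le C,\qquad\int_{W^+}\det\nabla^2\Phi=\vol\big(\nabla\Phi(W^+)\big)\le C.
\]
The second part of \eqref{e:hess} gives $\operatorname{tr}\nabla^2\Phi\ge c/t$ on $T_t$, so $\vol(T_t)\le Ct$. It also shows that $\Mac(x,t)$ contains the ellipsoid $\{z:\langle\nabla^2\Phi(x)z,z\rangle\le ct\}$. By the Cauchy--Schwarz inequality,
\[
\int_{T_t}\frac{\mathrm{d}x}{\vol\Mac(x,t)}\le Ct^{-d/2}\int_{T_t}(\det\nabla^2\Phi)^{1/2}\le Ct^{-d/2}\vol(T_t)^{1/2}.\qedhere
\]
\end{proof}

\subsection{The frame}

\begin{lemma}\label{l:frame}
Let $0\le j\le J$.
\begin{itemize}
\item[(a)] If $w\in W$ lies in a frame cell of generation $j$, then $w+\frac14\Mac(w,t_j)\subseteq T_{t_j}$.
\item[(b)] For $x\in\RR^d$ and $r>0$, let $K=x+r\Mac(x,t_j)$. The probability that $x$ lies in a frame cell of generation $j$ that does not contain $K$ is at most $Cr(j+1)$.
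\item[(c)] If $r\le1/4$, the expected number of frame cells of generation $j$ meeting $K$ is at most $e^{Cr(j+1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $t=t_j$. Part (a) holds for $j=0$ because $T_1=W^+$. For $j\ge1$, the parent cell is not clear. If $q$ is its centroid, there is thus a point $y\in\Sigma$ with $\|y-q\|_{q,2t}\le1/4$. For a suitable unit vector $e$ and every $x\in w+\frac14\Mac(w,t)$, Lemma \ref{l:norms} gives
\[
\frac1{2t}\le\|e\|_{y,2t}\le4\|e\|_{q,2t}\le8\|e\|_{w,2t}\le8\|e\|_{w,t}\le16\|e\|_{x,t}.
\]

Part (b) is trivial for $r>1/4$, so let $r\le1/4$. Suppose that a frame cell $Q$ of generation $i<j$ meets $K$ at a point $y$. Then $\|y-x\|_{x,t_i}\le1/4$, and
\[
\|\cdot\|_{q,t_i}\le2\|\cdot\|_{y,t_i}\le8\|\cdot\|_{x,t_i}\le8\|\cdot\|_{x,t}.
\]
By \eqref{e:john}, $A_Q^{-1}K$ has Euclidean diameter at most $Cr$. Condition on the frame up to generation $i$. The grid that cuts $Q$ then splits $K$ with probability at most $Cr$. The expected number of its cells that meet $K$ is at most $(1+Cr)^d$. The same two bounds hold for the initial grid, since $\diam K\le2r$. Summing the first bound over generations proves (b), and multiplying the second proves (c).
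\end{proof}

\subsection{Number of cells in the window}

\begin{lemma}\label{l:count}
The number $N$ of cells of $\mathcal P(U,\lambda)$ meeting $W$ satisfies $\EE[N]\le C\lambda^d$.
\end{lemma}

\begin{proof}
Fix $j$ and put $r=1/(4(j+1))$. Let $N_j$ count the frame cells of generation $j$ that meet $W$, and let $n_j(x)$ count those that meet $x+r\Mac(x,t_j)$.

Suppose such a cell contains $w\in W$, and let $x\in w+\frac r4\Mac(w,t_j)$. By Lemma \ref{l:norms}(b), the cell is counted in $n_j(x)$, and $\vol\Mac(x,t_j)\le2^d\vol\Mac(w,t_j)$. By Lemma \ref{l:frame}(a), $x\in T_{t_j}$. Therefore
\[
\Big(\frac r8\Big)^dN_j\le\int_{T_{t_j}}\frac{n_j(x)}{\vol\Mac(x,t_j)}\dint x.
\]
Lemmas \ref{l:frame}(c) and \ref{l:thin} now give $\EE[N_j]\le C(j+1)^dt_j^{-(d-1)/2}$.

If $Q$ is terminal of generation $j$, then $\lambda_jA_Q^{-1}Q$ has diameter at most $\sqrt d\,\lambda_j$. By Fact \ref{f:stat}, $Q$ is cut into at most $C\lambda_j^d$ pieces on average. Hence
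\[
\EE[N]\le C\sum_{j=0}^J\lambda_j^d\,\EE[N_j]\le C\lambda^d\sum_{j\ge0}(j+1)^{3d}2^{-j/2}.\qedhere
\]
\end{proof}

\subsection{Diameter and centroid of the cell containing a point}

\begin{lemma}\label{l:drift}
For every $x\in W$, we have $\EE[\diam(Z_x)^2]\le C\lambda^{-2}$. Moreover, there is a function $\Psi$ with $\int\Psi^2\dint x\le C$ such that the following holds. If $\mu$ is a probability measure on $W$ with density $p$, then
\[
\big|\EE[m_\mu(Z_x)]-x\big|\le\kappa\lambda^{-2}\Psi(x)
\]
for $\mu$-almost every $x$ at which $p$ is $\kappa$-regular.
\end{lemma}

\begin{proof}
Let $Q$ be the terminal frame cell containing $x$, and let $j$ be its generation. Let $\widetilde Z$ be the cell containing $x$ in the stationary tessellation used to cut $Q$. Then
\[
Z_x=\widetilde Z\cap Q,\qquad\widetilde Z=x+\lambda_j^{-1}A_QZ_0,
\]
where $Z_0$ has the law of the zero cell of $\mathcal T$ and is independent of the frame. Put $\zeta=\diam Z_0$ and $\rho=\zeta/\lambda_j$. By \eqref{e:john} and Lemma \ref{l:norms},
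\begin{equation}\label{e:size}
\widetilde Z-x\subseteq\rho\Mac(q,t_j)\subseteq4\rho\Mac(x,t_j),\qquad\diam\widetilde Z\le\frac{\zeta}{\lambda(j+1)^2}.
\end{equation}
This proves the first claim.

For the second, we may assume that $p(x)>0$ and that $\mu(Z_x)>0$ almost surely. Suppose first that $Q$ is clear. We claim that
\begin{equation}\label{e:centroid}
|m_\mu(Z_x)-m(\widetilde Z)|\le\diam(\widetilde Z)\big(1_{\{\widetilde Z\not\subseteq Q\}}+C\kappa\rho\big).
\end{equation}
Both centroids lie in $\widetilde Z$, so we need only treat the case $\widetilde Z\subseteq Q$ and $\kappa\rho\le1/16$. The set $x+\frac18\Mac(q,t_j)$ misses $\Sigma$ by Lemma \ref{l:norms}(d). Regularity with $\theta=8\rho$ then shows that $p/p(x)$ lies between $e^{-8\kappa\rho}$ and $e^{8\kappa\rho}$ on $\widetilde Z$. Thus $\mu$ conditioned on $\widetilde Z$ is within $C\kappa\rho$ of the uniform distribution in total variation. This gives \eqref{e:centroid}.

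Let $\mathcal A_j$ be the event that $Q$ is clear and of generation $j$. It depends only on the frame, so $\EE[1_{\mathcal A_j}(m(\widetilde Z)-x)]=0$ by Fact \ref{f:stat}. By Lemma \ref{l:frame}(a), it is empty unless $x\in T_{t_j}$. By \eqref{e:size} and Lemma \ref{l:frame}(b),
\[
\PP(\mathcal A_j,\ \widetilde Z\not\subseteq Q\mid Z_0)\le C(j+1)\zeta/\lambda_j.
\]
Combining these facts with \eqref{e:centroid} yields
\[
\big|\EE[1_{\mathcal A_j}(m_\mu(Z_x)-x)]\big|\le\frac{C\kappa\,\EE[\zeta^2]}{\lambda(j+1)\lambda_j}1_{T_{t_j}}(x)\le\frac{C\kappa}{\lambda^2}\,\frac{1_{T_{t_j}}(x)}{(j+1)^3\sqrt{t_j}}.
\]
If $Q$ is not clear, then $j=J$ and $x\in T_{t_J}$. This case contributes at most $C/\lambda\le C\lambda^{-2}t_J^{-1/2}$. We may therefore take
\[
\Psi=C\sum_{j=0}^J\frac{1_{T_{t_j}}}{(j+1)^3\sqrt{t_j}}+C\,\frac{1_{T_{t_J}}}{\sqrt{t_J}}.
\]
By Lemma \ref{l:thin}, each function $t^{-1/2}1_{T_t}$ has $L^2$ norm at most $C$, and so does $\Psi$.
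\end{proof}

\section{Main results}\label{s:main}

The data $\mathcal D_n$ are $n$ independent copies of $(X,Y)$, where $X$ has law $\mu$ on $W$, $\EE[Y\mid X]=f(X)$ and $\operatorname{Var}(Y\mid X)=\sigma^2$. Let $\mathcal P_1,\dots,\mathcal P_M$ be random partitions of $W$ that are jointly independent of $\mathcal D_n$. Writing $Z_x^{(a)}$ for the cell of $x$ in $\mathcal P_a$, the forest estimator is
\begin{equation}\label{e:forest}
\hat f(x)=\frac1M\sum_{a=1}^M\frac{\sum_iY_i1_{\{X_i\in Z_x^{(a)}\}}}{\sum_i1_{\{X_i\in Z_x^{(a)}\}}},\qquad 0/0:=0.
\end{equation}
Its risk is $R(\hat f)=\EE[(\hat f(X)-f(X))^2]$, with no conditioning on the query $X$.

For $\beta\in(0,1]$, the class $\mathcal C^{0,\beta}(L)$ consists of the functions on $W$ with $|f|\le L$ and $|f(x)-f(y)|\le L|x-y|^\beta$. The class $\mathcal C^{1,\beta}(L)$ consists of those with $|f|\le L$, $|\nabla f|\le L$ and $|\nabla f(x)-\nabla f(y)|\le L|x-y|^\beta$. The minimax rate on $\mathcal C^{k,\beta}(L)$ is $n^{-2s/(2s+d)}$, where $s=k+\beta$ \cite{Stone,Gyorfi}.

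\begin{theorem}\label{t:main}
Let $U$ be convex and $\ell$-Lipschitz. Suppose that $\mu$ has a bounded density $p$ that is $\kappa$-regular off the interface of $U$. Let $\hat f$ be built from $M$ independent copies of $\mathcal P(U,\lambda)$, with $\lambda\ge1$. If $f\in\mathcal C^{1,\beta}(L)$, then
\begin{equation}\label{e:main}
R(\hat f)\le C\left(\frac{L^2}{\lambda^2M}+\frac{L^2}{\lambda^{2+2\beta}}+\frac{L^2\kappa^2\|p\|_\infty}{\lambda^4}+\frac{(L^2+\sigma^2)\lambda^d}{n}\right).
\end{equation}
If $f\in\mathcal C^{0,\beta}(L)$, then $R(\hat f)\le C(L^2\lambda^{-2\beta}+(L^2+\sigma^2)\lambda^d/n)$. The constant depends only on $d$, $\ell$, the law of $\mathcal T$ and an upper bound on $\diam W$.
\end{theorem}

\begin{corollary}\label{c:rate}
In the setting of Theorem \ref{t:main}, let $f\in\mathcal C^{k,\beta}(L)$ with $s=k+\beta\le2$. Choosing $\lambda=n^{1/(d+2s)}$ and $M\ge\lambda^{2s-2}$ gives the minimax rate
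\begin{equation}\label{e:rate}
R(\hat f)=O\big(n^{-2s/(2s+d)}\big).
\end{equation}
This applies to every distribution in Examples \ref{ex:convex} and \ref{ex:mixture}.
\end{corollary}

The orders of the number of leaves and the number of trees are those used in \cite{MGS,OT} for the interior risk. A convex support need not be known, and it may have low intrinsic dimension.

\begin{corollary}\label{c:hull}
Let $K\subset\RR^D$ be an unknown compact convex set of dimension $d$ and diameter at most $1$. Suppose that $\mu$ is supported on $K$ and has a density $p\le\bar p/\vol_d(K)$ on its affine hull that is $\kappa$-regular off the relative boundary of $K$. Let $\widehat K$ be the convex hull of $n\ge d+1$ further inputs, independent of $\mathcal D_n$. Use affine coordinates in which the John ellipsoid of $\widehat K$ is $B$, and take $U=\dist(\cdot,\widehat K)$. With the tuning of Corollary \ref{c:rate}, the rate \eqref{e:rate} holds with a constant depending only on $d,\kappa,\bar p,L,\sigma$ and the law of $\mathcal T$.
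\end{corollary}

On a polytope, the frame can be dispensed with.

\begin{theorem}\label{t:polytope}
Let $W=\{g_1\ge0,\dots,g_I\ge0\}$ be a polytope, where the $g_i$ are non-constant affine functions. Let $\Lambda$ be the restriction to $[W]$ of
\[
\sum_{i=1}^I\int_0^\infty\delta_{\{g_i=r^3\}}\dint r.
\]
Suppose that $\mu$ has a bounded density that is $\kappa$-regular off $\partial W$. Then the bounds of Theorem \ref{t:main} and Corollary \ref{c:rate} hold for the forest of $M$ independent STIT tessellations driven by $\Lambda$ with lifetime $\lambda$. They also hold for Poisson hyperplane tessellations of intensity $\lambda\Lambda$. The constant $C$ depends only on $g_1,\dots,g_I$.
\end{theorem}

\begin{example}
For $W=[0,1]^d$, take the $g_i$ to be the functions $x_l$ and $1-x_l$. The STIT process is then the ordinary Mondrian process in the coordinates $x_l^{1/3}-(1-x_l)^{1/3}$, and it keeps its online construction.
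\end{example}

\subsection{Lower bounds}

For a finite family $\mathcal F$ of regression functions, let $\mathcal R(\mathcal F)$ be the sum of the risks over $f\in\mathcal F$, with the same law of partitions used for each $f$. Let $\mathcal F_1=\{1,x_1,\dots,x_d\}$ and $\mathcal F_2=\mathcal F_1\cup\{|x|^2\}$. These functions lie in $\mathcal C^{1,1}(L)$ for some $L=L(W)$.

\begin{theorem}\label{t:lower}
Let $\sigma>0$, and consider any forest \eqref{e:forest}. The number of trees and the joint law of the partitions may depend on $n$.
\begin{itemize}
\item[(i)] Let $\mu$ be uniform on a convex body $W$. If each $\mathcal P_a$ is the restriction to $W$ of a stationary random tessellation with convex cells, then
\[
\mathcal R(\mathcal F_1)\ge c(W,\sigma)\,n^{-3/(d+3)}.
\]
\item[(ii)] Let $\mu$ be uniform on $W=B$, and let $f(x)=|x|^2$. If each $\mathcal P_a$ is generated by hyperplane splits with at most $k$ distinct normal directions, then
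\[
R(\hat f)\ge c(d,k,\sigma)\,n^{-3/(d+2)}.
\]
\item[(iii)] Let $d\ge3$, let $W=2B$, and let $\mu$ be uniform on $\Omega=\{1\le|x|\le2\}$. Suppose the $\mathcal P_a$ are STIT or Poisson hyperplane tessellations with a common finite intensity $\lambda\Lambda$. Then for every $\gamma>12/(3d+13)$ and all $n\ge n_0(d,\gamma,\sigma)$,
\[
\mathcal R(\mathcal F_2)\ge n^{-\gamma}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Corollary \ref{c:rate} gives the rate $n^{-4/(d+4)}$ for all three input distributions. For the shell, take $U=\dist(\cdot,B)+\dist(\cdot,2B)$. In (ii), the directions may be random and may differ between trees. Since only one regression function is involved there, the bound also covers axis-aligned trees grown by any rule from a separate labeled sample.
\end{remark}

\section{Proofs}\label{s:proofs}

\subsection{Bias and variance bounds}

The following reduction follows the decomposition used in \cite{ArlotGenuer,MGS,OT}.

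\begin{lemma}\label{l:risk}
Let the $\mathcal P_a$ be independent copies of a partition of $W$ into $N$ convex cells. Suppose that $\EE[N]\le C\lambda^d$ and that $\EE[\diam(Z_x)^2]\le C\lambda^{-2}$ for $\mu$-almost every $x$. Put $v(x)=\EE[m_\mu(Z_x)]-x$. Then both bounds of Theorem \ref{t:main} hold, with the third term of \eqref{e:main} replaced by $L^2\int|v|^2\dint\mu$.
\end{lemma}

\begin{proof}
Let $\bar f_a(x)$ be the $\mu$-average of $f$ over $Z_x^{(a)}$, and let $\hat f_a$ be the $a$-th tree estimator. Condition on $\mathcal P_a$, and consider a cell of mass $\pi>0$. The number $n'$ of sample points in it is binomial. By \cite[Lemma 4.1]{Gyorfi}, $\EE[1_{\{n'>0\}}/n']\le2/(n\pi)$. So on this cell
\[
\EE[(\hat f_a-\bar f_a)^2]\le\frac{2(L^2+\sigma^2)}{n\pi}+L^2(1-\pi)^n\le\frac{3(L^2+\sigma^2)}{n\pi}.
\]
Multiply by $\pi$ and sum over cells. Jensen's inequality and the independence of the partitions give
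\[
R(\hat f)\le\frac{6(L^2+\sigma^2)\EE[N]}{n}+2\int(\EE\bar f_1-f)^2\dint\mu+\frac2M\int\EE[(\bar f_1-f)^2]\dint\mu.
\]
For $f\in\mathcal C^{0,\beta}(L)$, use $|\bar f_1(x)-f(x)|\le L\diam(Z_x)^\beta$ in both integrals. For $f\in\mathcal C^{1,\beta}(L)$, the last integral is at most $CL^2\lambda^{-2}$, and Taylor's theorem gives
\[
|\EE\bar f_1(x)-f(x)|\le L|v(x)|+L\,\EE[\diam(Z_x)^{1+\beta}].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:main} and its corollaries}

Lemmas \ref{l:count} and \ref{l:drift} verify the hypotheses of Lemma \ref{l:risk} and give $\int|v|^2\dint\mu\le C\kappa^2\|p\|_\infty\lambda^{-4}$. This proves Theorem \ref{t:main}. Corollary \ref{c:rate} follows by substitution.

For Corollary \ref{c:hull}, we first bound the mass missed by $\widehat K$. This mass is affinely invariant, so we may assume $B\subseteq K\subseteq dB$ and hence $p\le C$. By the $\ee$-net theorem \cite{HausslerWelzl}, with probability at least $1-1/n$ every open halfspace missing $\widehat K$ has mass at most $C\log n/n$. By Dudley's theorem \cite{Dudley}, for $0<\ee\le1$ there is a polytope between $\widehat K$ and $\widehat K+\ee B$ with at most $C\ee^{-(d-1)/2}$ facets. On the event above,
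\begin{equation}\label{e:missing}
\mu(K\setminus\widehat K)\le C\inf_{0<\ee\le1}\Big(\ee+\ee^{-(d-1)/2}\,\frac{\log n}n\Big)\le C\Big(\frac{\log n}n\Big)^{2/(d+1)}.
\end{equation}
The risk given $\widehat K$ never exceeds $4L^2+\sigma^2$. So we may ignore the complementary event and take $n$ large enough that $\mu(\widehat K)\ge1/2$.

Now pass to the coordinates of the corollary, in which $B\subseteq\widehat K\subseteq dB$. The map back to the original coordinates is a contraction, so the H\"older bounds are preserved. We have $p\le\bar p/\vol(B)$ and $\vol(K)\le2\bar p\vol(\widehat K)\le C$. Since $K$ is convex and contains $B$, it follows that $\diam K\le C$.

Take $W=K$. A segment that is centered inside $\widehat K$ and misses $\partial\widehat K$ also misses $\partial K$. So the second part of Lemma \ref{l:drift} applies inside $\widehat K$. Outside $\widehat K$, the first part gives $|v|\le C/\lambda$. Hence
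\[
\int|v|^2\dint\mu\le C\lambda^{-4}+C\lambda^{-2}\mu(K\setminus\widehat K).
\]
This term is needed only when $s>1$. In that case $\lambda\le n^{1/(d+2)}$, and \eqref{e:missing} bounds the right side by $C\lambda^{-4}$. Lemma \ref{l:risk} completes the proof. \qed

\subsection{Proof of Theorem \ref{t:polytope}}

By Section \ref{s:nonstat}, it suffices to verify Lemma \ref{l:risk} for the Poisson model. The number $n'$ of hyperplanes is Poisson with mean at most $C\lambda$. They create at most $(1+n')^d$ cells, so $\EE[N]\le C\lambda^d$.

Fix an interior point $x$ and put $r_i=g_i(x)^{1/3}$. There are independent standard exponential variables $E_i^\pm$ such that
\[
Z_x=\{y\in W:-E_i^-/\lambda\le g_i(y)^{1/3}-r_i\le E_i^+/\lambda\ \text{ for all }i\}.
\]
We compare this cell with
\[
\widetilde Z=\{y:-3r_i^2E_i^-/\lambda\le g_i(y)-g_i(x)\le3r_i^2E_i^+/\lambda\ \text{ for all }i\}.
\]
The law of $\widetilde Z$ is symmetric about $x$, so $\EE[m(\widetilde Z)]=x$. The $g_i$ are bounded on $W$ and their gradients span $\RR^d$. Hence both sets have diameter at most $C\zeta/\lambda$, where $\zeta=\max_{i,\pm}E_i^\pm$.

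Put $\ee=\zeta/(\lambda\min_ir_i)$, and suppose that $\kappa\ee\le1/20$. The identity $(1\pm a)^3-1=\pm3a(1\pm a+a^2/3)$ gives
\[
(1-\ee)(\widetilde Z-x)\subseteq Z_x-x\subseteq(1+2\ee)(\widetilde Z-x).
\]
It also gives $|g_i(y)-g_i(x)|\le9\ee g_i(x)$ for $y\in Z_x$. Regularity with $\theta=10\ee$ then bounds $|\log(p/p(x))|$ by $10\kappa\ee$ on $Z_x$. So $\mu$ conditioned on $Z_x$ is within $C\kappa\ee$ of the uniform distribution on $\widetilde Z$ in total variation, and
\[
|m_\mu(Z_x)-m(\widetilde Z)|\le C\kappa\ee\zeta/\lambda.
\]
This inequality is trivial when $\kappa\ee>1/20$, since both sets contain $x$. Taking expectations,
\[
|v(x)|\le C\kappa\lambda^{-2}\sum_ig_i(x)^{-1/3}.
\]
Each $g_i^{-2/3}$ is integrable on $W$, so $\int|v|^2\dint\mu\le C\kappa^2\|p\|_\infty\lambda^{-4}$. \qed

\subsection{Proof of Theorem \ref{t:lower}}

Let $\mathcal F$ be $\mathcal F_1$, $\{|x|^2\}$ or $\mathcal F_2$ in the three cases. Assume that $\mathcal R(\mathcal F)\le h^3$, where $h$ is smaller than a suitable constant. We begin with two inequalities common to all cases.

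Choose one tree uniformly at random, and let $Z$ be its cell containing the query $X$. Let $\Ev$ be the event that $Z$ contains a sample point. On $\Ev$, let $X'$ be one of these points, chosen uniformly. Given $X$, the tree and $\Ev$, the law of $X'$ is $\mu$ conditioned on $Z$. We have $\hat f(X)=\sum_iw_iY_i$, where $w_i$ is the probability that $X'=X_i$ given the query, the inputs and the partitions.

Each risk is at least $\sigma^2\EE[\sum_iw_i^2]$. For any measurable family of deterministic sets $V_x$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{e:var}
\PP(\Ev,\,X'\in V_X)^2\le\EE\Big[\sum_iw_i^2\Big]\,\EE\Big[\sum_i1_{\{X_i\in V_X\}}\Big]\le Cnh^3\,\EE[\mu(V_X)].
\end{equation}

Next, $\EE[\hat f(x)]=\EE[1_\Ev f(X')\mid X=x]$. Define $b\ge0$ by $b(x)^2=\sum_{f\in\mathcal F}(\EE[\hat f(x)]-f(x))^2$, so that $\int b^2\dint\mu\le h^3$. If $g$ is a linear combination of members of $\mathcal F$ with bounded coefficients, then
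\begin{equation}\label{e:bias}
\big|\EE[1_\Ev g(X')\mid X=x]-g(x)\big|\le Cb(x).
\end{equation}
In each case we choose a boundary layer $S$ with $\mu(S)\asymp h$. For $x\in S$ we choose a function $g_x$, nonnegative on the support of $\mu$, with $g_x(x)\le Ch$.
\begin{itemize}
\item In (i), translate so that $0$ is interior to $W$, and take $S=W\setminus(1-h)W$. Let $g_x$ be affine and nonnegative on $W$, equal to $1$ at $0$, and zero at the boundary point on the ray through $x$.
\item In (ii), take $S=\{1-h\le|x|\le1\}$ and $g_x(y)=1-|y|^2$.
\item In (iii), take $S=\{1\le|x|\le1+h\}$ and $g_x(y)=|y|^2-1+|y-x|^2$.
\end{itemize}
Write $\PP_S,\EE_S$ for conditioning on $X\in S$. Since $\EE_S[b(X)]\le Ch$, we obtain
\[
\PP_S(\Ev^c)+\EE_S[1_\Ev g_X(X')]\le Ch.
\]
In (i) and (iii), this is \eqref{e:bias} applied to $1$ and to $g_x$. In (ii), it follows from the identity
\[
f(x)-\EE[\hat f(x)]=\PP(\Ev^c\mid X=x)+\EE[1_\Ev g_x(X')\mid X=x]-g_x(x).
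\]
Let $\bar g$ be the $\mu$-average of $g_X$ over $Z$. By Markov's inequality, for every $\delta>0$,
\begin{equation}\label{e:layer}
\PP_S(\Ev^c)\le Ch,\qquad\PP_S(\bar g\ge\delta)\le C(h+h/\delta).
\end{equation}
In (i) and (ii), $g_X$ is concave and nonnegative on $Z$. Contracting $Z$ by the factor $1/2$ toward a maximizer shows that $\bar g\ge2^{-d-1}\max_Zg_X$.

\medskip\noindent\emph{Proof of (i).}
Let $r_0B\subseteq W\subseteq r_1B$, and put $\rho=Ah$ for a large constant $A$. By stationarity, $Z=(X+Z^0)\cap W$, where $Z^0$ is a convex set containing $0$ that is independent of $X$.

Suppose that $Z^0\not\subseteq\rho B$, and pick $z\in Z^0$ with $|z|=\rho$. Given $Z^0$, the event
\[
\big|X/|X|+z/\rho\big|\le r_0/(2r_1)
\]
has $\PP_S$-probability at least $c$. On this event the point $w=X+|X|z/\rho$ has norm at most $r_0/2$, so $g_X(w)\ge1/2$. For small $h$, the point $X+z$ is the convex combination of $X$ and $w$ that puts weight $\rho/|X|$ on $w$. Hence $X+z\in Z$ and $g_X(X+z)\ge\rho/(2r_1)$, so $\bar g\ge c\rho$.

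By \eqref{e:layer}, $\PP(Z^0\not\subseteq\rho B)\le C(h+1/A)\le1/4$. Also $\PP(\Ev^c)\le Ch^{3/2}$ by \eqref{e:bias}. Now \eqref{e:var} with $V_x=B(x,\rho)$ gives $1/4\le Cnh^{d+3}$. This proves (i).

\medskip\noindent\emph{Proof of (ii).}
Add the coordinate vectors to the split normals of the chosen tree. The hyperplanes through $0$ with these normals divide $\RR^d$ into pointed cones. The edges of these cones lie on at most $(k+d)^{d-1}$ lines. Under $\PP_S$, the direction $X/|X|$ is uniform and independent of the tree. So there is $\eta=\eta(d,k)>0$ such that, with probability at least $3/4$, every unit edge vector $e$ satisfies $|\langle X,e\rangle|\ge2\eta$.

Assume this event, put $\rho=Ah$, and suppose that $Z\not\subseteq B(X,\rho)$. Pick $y\in Z$ with $|y-X|=\rho$. By Carath\'eodory's theorem, $y-X$ is a sum of at most $d$ vectors along edges of a single cone. One of them has length at least $\rho/d$; call its direction $e$. For each split normal, the inner products with these $d$ vectors have a common sign. Hence both
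\[
X+\rho e/d\qquad\text{and}\qquad y-\rho e/d
\]
satisfy every split inequality that defines $Z$.

If $\langle X,e\rangle\le-2\eta$, the first point has squared norm at most $1-\eta\rho/d$ for small $h$. If $\langle X,e\rangle\ge2\eta$, the same holds for the second point. In either case $\bar g\ge c\rho$. Taking $A$ large in \eqref{e:layer}, we conclude that $\PP_S(\Ev,\ Z\subseteq B(X,\rho))\ge1/2$.

Apply \eqref{e:var} with $V_x=B(x,\rho)$ for $x\in S$ and $V_x=\emptyset$ otherwise. This gives $ch^2\le Cnh^{d+4}$, which proves (ii).

\medskip\noindent\emph{Proof of (iii).}
Absorb $\lambda$ into $\Lambda$, let $h=n^{-\gamma/3}$, and seek a contradiction for large $n$. For a small $\tau=\tau(d,\gamma)>0$, put
\[
\delta=hn^{\tau/2},\qquad r=hn^\tau,\qquad\rho=h^{3/4}n^\tau.
\]
We show that small variance allows few hyperplanes in the bulk, while small bias requires many near the inner sphere. These conflict because a hyperplane near the inner sphere must cross the bulk.

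\smallskip\noindent\emph{Step 1: the bulk.}
Define
\[
\mathcal B=\{y\in\Omega:\Lambda([B(y,r)])>2^{d+1}(d+1)\log n\},\qquad
D_x=\{y\in\Omega\cap B(x,\rho):d_\Lambda(x,y)\le2\log n\}.
\]
Suppose that the cube $y+[-r,r]^d$ lies in $\conv D_x$. It then lies in the convex hull of at most $2^d(d+1)$ points of $D_x$. A hyperplane meeting that hull meets a segment from $x$ to one of these points, so $y\notin\mathcal B$. Thus $\mathcal B\cap D_x$ lies within distance $\sqrt d\,r$ of the boundary of $\conv D_x$, and has volume at most $Cr\rho^{d-1}$. By \eqref{e:var},
\[
\PP(\Ev,\,X'\in\mathcal B\cap D_X)^2\le Cnh^3r\rho^{d-1}=Cn^{1+d\tau-\gamma(3d+13)/12}.
\]
The exponent is negative for small $\tau$.

By \eqref{e:pair} and a union bound over the sample, $\PP(\Ev,\,d_\Lambda(X,X')>2\log n)\le1/n$. By \eqref{e:bias} with $g(y)=|y-x|^2$, we have $\PP(\Ev,\,|X'-X|>\rho)\le Ch^{3/2}/\rho^2=Cn^{-2\tau}$. Finally, $X$ and $X'$ have the same law on $\Ev$, and $\PP(\Ev^c)\le Ch^{3/2}$. Altogether,
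\begin{equation}\label{e:bad}
\mu(\mathcal B)\le Cn^{-c}.
\end{equation}

\smallskip\noindent\emph{Step 2: the inner sphere.}
Let $X\in S$, and suppose that $w=(1+\delta)X$ lies in $Z$. If $y\in Z\cap\Omega$ and $|y-X|^2\le\delta$, then $|y-w|^2\le2\delta$, and
\[
\Big|\frac{y+w}2\Big|^2=\frac{|y|^2+|w|^2}2-\frac{|y-w|^2}4\ge1+\frac\delta2.
\]
These midpoints lie in $Z\cap\Omega$. Let $\alpha$ be the fraction of $Z\cap\Omega$ occupied by such points $y$. Then
\[
\bar g\ge\max\{(1-\alpha)\delta,\ 2^{-d-1}\alpha\delta\}\ge c\delta.
\]
So $\PP_S((1+\delta)X\in Z)\to0$ by \eqref{e:layer}. By \eqref{e:pair}, $d_\Lambda(X,(1+\delta)X)\ge1$ with $\PP_S$-probability tending to one. Consequently,
\begin{equation}\label{e:many}
\Lambda([B(u,3\delta)])\ge1\qquad\text{for a fraction $1-o(1)$ of the points }u\in\mathbb S^{d-1}.
\end{equation}

\smallskip\noindent\emph{Step 3: comparison.}
For a hyperplane $H$ meeting $\frac32B$, let $H^r=\{y\in\Omega:\dist(y,H)\le r\}$. Its volume has order $r$. Call $H$ \emph{exceptional} if at least half of this volume lies in $\mathcal B$, and \emph{ordinary} otherwise. By Fubini's theorem,
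\[
cr\,\Lambda(\text{ordinary hyperplanes})\le\int_{\Omega\setminus\mathcal B}\Lambda([B(y,r)])\dint y\le C\log n.
\]
Since $d\ge3$, the part of $\mathbb S^{d-1}$ within distance $a$ of any hyperplane has surface measure at most $Ca$. Averaged over $u$, the ordinary hyperplanes thus contribute at most $C\delta\log n/r=o(1)$ to the left side of \eqref{e:many}. Hence at least half of the sphere lies within distance $3\delta\le r$ of an exceptional hyperplane.

Choose a maximal $r$-separated set $u_1,\dots,u_N$ in this part of the sphere, so that $N\asymp r^{1-d}$. Choose exceptional hyperplanes $H_i$ with $\dist(u_i,H_i)\le r$. We claim that
\begin{equation}\label{e:overlap}
\vol(H_i^r\cap H_l^r)\le\frac{Cr^2}{r+\dist(u_l,H_i)}.
\end{equation}
This is clear if $\dist(u_l,H_i)\le6r$ or the intersection is empty. Otherwise, let $\theta\in[0,\pi/2]$ be the angle between the two hyperplanes. Comparing their signed distance functions at $u_l$ and at a point of the intersection gives $\dist(u_l,H_i)\le3r+4\theta$. The intersection has volume at most $Cr^2/\theta$, which proves \eqref{e:overlap}.

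For $a\ge r$, at most $CNa$ of the points $u_l$ lie within distance $a$ of $H_i$. Summing \eqref{e:overlap} over dyadic ranges of this distance shows that $\chi=\sum_i1_{H_i^r}$ satisfies $\int\chi^2\le CN^2r^2\log n$. On the other hand, $\int_{\mathcal B}\chi\ge cNr$, because the $H_i$ are exceptional. The Cauchy--Schwarz inequality gives $\vol(\mathcal B)\ge c/\log n$. This contradicts \eqref{e:bad} for large $n$. \qed

\section{Discussion and Future Work}\label{s:discussion}

The boundary loss in the rates of Mondrian and STIT forests is unavoidable for stationary partitions, and a change of partition alone removes it. Three questions remain.

First, a single hyperplane intensity suffices on polytopes and fails on a shell in dimension at least three. We do not know whether one suffices on every convex body. We also do not know the best exponent that a single intensity can achieve on the shell.

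Second, Theorem \ref{t:main} takes the interface as input, and Corollary \ref{c:hull} removes this requirement only for convex supports. An efficient way to learn a suitable function $U$ from unlabeled data would extend it to unknown mixtures. As in \cite{OT}, our choice of $\lambda$ also depends on the smoothness $s$.

Third, interfaces of convex functions include convex and $C^2$ surfaces but not all Lipschitz surfaces. It would be interesting to find the weakest boundary regularity under which a forest with convex cells and constant leaves can be minimax optimal.

\begin{thebibliography}{99}
\bibitem{ArlotGenuer} S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.
\bibitem{AAFM} R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. \emph{ACM Trans. Algorithms} 18, 2022.
\bibitem{BaranyLarman} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 1988.
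\bibitem{Breiman} L. Breiman. Random forests. \emph{Machine Learning} 45, 2001.
\bibitem{BubeckEldan} S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{Conference on Learning Theory}, 2015.
\bibitem{CKU} M. D. Cattaneo, J. M. Klusowski and W. G. Underwood. Inference with Mondrian random forests. arXiv:2310.09702, 2023.
\bibitem{Chen} S. X. Chen. Beta kernel smoothers for regression curves. \emph{Statist. Sinica} 10, 2000.
\bibitem{Cordoba} A. C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.} 99, 1977.
\bibitem{Dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{Gyorfi} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
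\bibitem{HausslerWelzl} D. Haussler and E. Welzl. $\ee$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{Klartag} B. Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.} 16, 2006.
\bibitem{LRT} B. Lakshminarayanan, D. M. Roy and Y. W. Teh. Mondrian forests: efficient online random forests. \emph{Advances in Neural Information Processing Systems}, 2014.
\bibitem{LeeNaor} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.} 160, 2005.
\bibitem{Macbeath} A. M. Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.} 56, 1952.
\bibitem{MarronRuppert} J. S. Marron and D. Ruppert. Transformations to reduce boundary bias in kernel density estimation. \emph{J. Roy. Statist. Soc. Ser. B} 56, 1994.
\bibitem{MGS} J. Mourtada, S. Ga\"iffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.} 48, 2020.
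\bibitem{NagelWeiss} W. Nagel and V. Weiss. Crack STIT tessellations: characterization of stationary random tessellations stable with respect to iteration. \emph{Adv. in Appl. Probab.} 37, 2005.
\bibitem{OReilly} E. O'Reilly. Statistical advantages of oblique randomized decision trees and forests. arXiv:2407.02458, 2024.
\bibitem{OT} E. O'Reilly and N. M. Tran. Minimax rates for high-dimensional random tessellation forests. \emph{J. Mach. Learn. Res.} 25, 2024. arXiv:2109.10541.
\bibitem{Refit} Refit or average? Joint and separate ridge fits on the same randomly grown trees. Preprint, arXiv:2612.48316.
\bibitem{SchreiberThaele} T. Schreiber and C. Th\"ale. Geometry of iteration stable tessellations: connection with Poisson hyperplanes. \emph{Bernoulli} 19, 2013.
\bibitem{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{ZJB} Y. Zhang, W. Ji and J. Bradic. Adaptive split balancing for optimal random forest. arXiv:2402.11228, 2024.
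\end{thebibliography}

\end{document}
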